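# Noisy Truncated SGD: Escaping Saddle Points at Large Cut Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy Truncated SGD (NT-SGD) discards the small components of each stochastic gradient, up to a fraction $\varepsilon^2$ of its squared norm, and then adds Gaussian noise. It works well at constant cut rates $\varepsilon^2$. However, the existing analysis of its escape from saddle points needs $\varepsilon$ to be of the order of a small step size, and later guarantees for top-$k$ compression keep the discarded components in memory. We prove that NT-SGD escapes every strict saddle point in polynomial time, at every cut rate $\varepsilon^2<1$ and without error feedback, provided that the number of retained components changes rarely. This covers top-$k$ truncation for every $k$, and a doubling variant of the original rule. We show that the proviso cannot be dropped: under the original rule, a four-dimensional quadratic traps NT-SGD for exponentially many iterations. Further, we determine up to a logarithmic factor the worst-case cut rate that the original rule tolerates, in terms of a ratio of Hessian traces. Below that rate, the escape time depends only logarithmically on the dimension.

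## 1 Introduction

Gradients of large neural networks are expensive to communicate, and most of their components are close to zero. This suggests keeping only the large ones. Zhou, Li and Banerjee (2021) studied this idea through NT-SGD. Their experiments remove 10–20% of the squared gradient norm, which zeroes over 70% of the components, with almost no loss of accuracy.

The theory does not reach this regime. Their saddle point theorem (Theorem 5 there) rests on a descent inequality derived for $\varepsilon\le\eta L/2$, where $L$ is the smoothness constant. Its step size $\eta$ can be as small as $O(1/p)$ in dimension $p$. The obstacle to a larger $\varepsilon$ is that isotropic noise puts only a $1/p$ share of its energy along the escape direction. The discarded part of the gradient can therefore be far larger than the signal that drives the escape. Truncation is also discontinuous, so nearby trajectories need not stay close.

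In this paper, we strengthen that theorem in two ways. Both are governed by

$$K=\frac{\varepsilon^2}{1-\varepsilon^2}\cdot\frac MN,$$

where $M$ bounds the trace of the Hessian and $N$ is the total negative curvature at the saddle point.

First, when $K$ is below an inverse logarithm, we show that the original algorithm escapes curvature $-\lambda$ in $\tilde O(L/\lambda)$ iterations, with a constant step size and a nearly optimal loss decrease (Theorem 1).

Next, our main result removes the restriction on the cut rate (Theorem 2). If the number of retained components changes rarely, NT-SGD escapes in polynomial time for every $K$. To our knowledge, this is the first such guarantee for top-$k$ truncation at arbitrary sparsity without error feedback. The theorem also covers the original rule at any constant cut rate when $N/L=\tilde\Omega(p^{2/3})$.

Finally, we prove two lower bounds. The original rule can need $e^{\Omega(K)}$ iterations (Theorem 3). Top-$k$ truncation can be slowed down by a factor of order $K$ (Theorem 4).

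Section 2 reviews related work and Section 3 fixes notation. Section 4 presents the upper bounds, Section 5 the lower bounds, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related work

**Gradient sparsification.** First-order convergence of sparsified SGD is well understood, both with error feedback (Stich et al., 2018; Karimireddy et al., 2019) and without it (Ajalloeian and Stich, 2020). Without error feedback, the known bounds have a bias term that is reduced by enlarging the mini-batch. We control the bias in the same way.

**Noisy gradient methods.** Ge et al. (2015) and Jin et al. (2017, 2021) showed that noise lets gradient methods escape strict saddle points. We borrow two ideas from Jin et al.: a run that makes no progress stays localized, and two coupled runs are unlikely to both stay localized. Theorem 1 builds directly on this approach. Yin et al. (2019) allow adversarial gradient errors of norm $\zeta$ and reach curvature $-\tilde O(\zeta^{2/5}p^{1/5})$, so their error must vanish as $p$ grows.

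**Saddle points under compression.** The closest later works are Avdiukhin and Yaroslavtsev (2021) and Chen, Li and Chi (2023). For a compressor that retains a fraction $\mu$ of the squared norm, the former find a $\gamma$-second-order stationary point in $\tilde O(\gamma^{-4}+\mu^{-1}\gamma^{-3}+p\mu^{-2}\gamma^{-5/2})$ iterations. The latter remove the uncompressed resets of that method and allow heterogeneous data. Both store the compression error and feed it back, so neither applies to NT-SGD. At constant cut rates their worst-case bounds are smaller than ours. Our contribution concerns algorithms that discard the error.

**Quadratic forms and data rates.** Indefinite quadratic forms that increase along a flow are a classical certificate of instability (Lewowicz, 1980). Our counting argument is in the spirit of data-rate theorems, which say that a controller receiving too few bits cannot stabilize an unstable system (Nair and Evans, 2004). We use no results from these two works.

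## 3 Background and Preliminaries

We minimize the empirical risk $f(w)=\frac1n\sum_{i=1}^n\ell(w,z_i)$ over $w\in\mathbb R^p$, under the assumptions of Zhou et al. (2021).

**Assumption 1.** $\|\nabla\ell(w,z)\|\le G$ for all $w,z$.

**Assumption 2.** Each $\ell(\cdot,z)$ is bounded below and has an $L$-Lipschitz gradient.

**Assumption 3.** Each $\ell(\cdot,z)$ has a $\rho$-Lipschitz Hessian.

**Definition 1.** A point $w$ is a *$\gamma$-second-order stationary point* if $\|\nabla f(w)\|\le\gamma$ and $\lambda_{\min}(\nabla^2f(w))\ge-\sqrt{\rho\gamma}$.

**Notations.** Norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithms. We fix $M\in(0,pL]$ with $\operatorname{Tr}\nabla^2f(w)\le M$ for all $w$. The choice $M=pL$ is always valid.

Let $H=\nabla^2f(w_0)$ be the Hessian at the starting point, which need not be stationary. Let $d$ be the number of negative eigenvalues of $H$, and let $N$ be the sum of their absolute values. For $\lambda>0$, let $N_\lambda$ be the same sum over the eigenvalues that are at most $-\lambda$. We write

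$$\psi=\frac{\varepsilon^2}{1-\varepsilon^2},\qquad K=\frac{\psi M}{N},\qquad K_\lambda=\frac{\psi M}{N_\lambda}.$$

**Truncation.** $\mathrm{Top}_k(g)$ keeps the $k$ largest components of $g$ in absolute value, with ties broken by index. It is a nearest $k$-sparse vector to $g$. Hence $\|g-\mathrm{Top}_k(g)\|^2\le\|g-\mathrm{Top}_k(g')\|^2$ for every $g'$. Adding the same inequality with $g$ and $g'$ exchanged gives the classical monotonicity of nearest-point maps:

$$\langle g-g',\,\mathrm{Top}_k(g)-\mathrm{Top}_k(g')\rangle\ge0.\tag{1}$$

## 4 Noisy Truncated SGD (NT-SGD)

**Algorithm 1 (NT-SGD).** For $t=0,1,\dots$:

1. Compute the gradient $g_t$ at $w_t$ on $m$ samples drawn uniformly with replacement.
2. Choose a *level* $k_t\in\{1,\dots,p\}$ such that $\tilde g_t=\mathrm{Top}_{k_t}(g_t)$ satisfies $\|\tilde g_t\|^2\ge(1-\varepsilon^2)\|g_t\|^2$.
3. Set $w_{t+1}=w_t-\eta\tilde g_t+\eta b_t$, where $b_t\sim\mathcal N(0,\sigma^2I)$.

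At a constant step size, the other noise scalings of Zhou et al. amount to changing $\sigma$. A *rule* is any measurable way of making the choice in line 2 from $g_0,\dots,g_t$. We consider three rules in particular.

- **Gradient Truncation (GT)** is the original rule. It takes the least admissible level, denoted $k_\varepsilon(g_t)$. Read literally, its published pseudo-code keeps one more component, and any ties. Our results hold under either reading.
- **Top-$k$** uses a fixed level $k$. It is admissible with $\varepsilon^2=1-k/p$.
- **Doubling** resets the level to $1$ every $\tau$ iterations. At each iteration, while the current level $k$ is inadmissible, it replaces $k$ by $\min\{2k,\lceil(1-\varepsilon^2)p\rceil\}$.

The doubling level is at most twice the largest $k_\varepsilon(g_t)$ seen since the last reset. It changes at most $2\lceil\log_2p\rceil+1$ times in any $\tau$ consecutive iterations.

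For a run of $\tau$ iterations, put

$$h=\eta\tau,\qquad\theta=\eta\sigma^2>0,\qquad\iota=\log(6p\tau).$$

Both upper bounds use the following conditions, with $C_0=6\cdot10^5$ and a parameter $a\in(0,1]$:

$$\eta\le\frac a{8L},\qquad\theta\le\frac{a^2}{C_0\rho^2h^3(Mh+p)},\qquad m\ge\max\Big\{\frac{2G^2}{\theta M},\ \frac{C_0L^2h^2\iota}{a^2}\Big\}.\tag{2}$$

With exact gradients, the condition on $m$ is not needed.

### 4.1 Small Cut Rates

**Theorem 1.** *Under Assumptions 1–3, let $\lambda_{\min}(H)\le-\lambda<0$. Run NT-SGD with any rule. If (2) holds with $a=1$, $\lambda h\ge1600\,\iota$ and $2\lambda hK_\lambda\le1$, then*

$$\mathbb E f(w_\tau)-f(w_0)\le-\theta Mh.$$

Take $M=pL$, $\eta=1/(8L)$, the least admissible $\tau$ and the largest admissible $\theta$. The loss then falls by $\tilde\Omega(\lambda^3/\rho^2)$ in $\tilde O(L/\lambda)$ iterations.

No guarantee can exceed order $\lambda^3/\rho^2$, because $f(w)=(\lambda^3/\rho^2)\cos(\rho w/\lambda)$ has range $2\lambda^3/\rho^2$. In particular, the decrease $3G\lambda/(2\rho)$ stated by Zhou et al. fails for this function with the valid bound $G=2\lambda^2/\rho$.

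Table 1 compares the other parameters. Theorem 1 needs a larger batch than the earlier statement, but fewer gradient evaluations in total.

| | Zhou et al., Theorem 5 | Theorem 1 |
|---|---|---|
| Largest cut rate $\varepsilon^2$ | $\gamma^2\Lambda^2/p^2$ | $\sqrt\gamma\,\Lambda/p$ |
| Step size | $\gamma\Lambda/p$ | $1$ |
| Noise variance $\sigma^2$ | $1/(\gamma\Lambda)$ | $\gamma^2/p$ |
| Iterations | $p^2/(\Lambda^2\gamma^3)$ | $\gamma^{-1/2}$ |
| Gradient evaluations | $p^2/(\Lambda^2\gamma^3)$ | $\gamma^{-5/2}$ |

*Table 1: Orders up to logarithms, for fixed $G,L,\rho$ and $\gamma\le1$. The least eigenvalue is $-\sqrt{\rho\gamma}$, and its multiplicity $\Lambda$ stands in for the stable rank used by Zhou et al.*

### 4.2 Arbitrary Cut Rates

**Theorem 2 (Escaping Saddle Points).** *Under Assumptions 1–3, let $0\le\varepsilon^2<1$ and $d\ge1$. Run NT-SGD with a rule for which $k_0,\dots,k_{\tau-1}$ always changes value at most $J$ times. If (2) holds for some $a\in(0,1]$ with $aK\le1/128$, and*

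$$h\ge\frac{120\,(d+J)\,\iota}{aN},$$

*then*

$$\mathbb E f(w_\tau)-f(w_0)\le-\theta Mh.$$

For top-$k$ and doubling, the largest admissible $a$ and $\eta$ give

$$h=\tilde O\big((1+K)\,d/N\big),\qquad\tau=\tilde O\big((1+K)^2Ld/N\big).$$

Here $N/d$ is the average negative curvature. No spectral gap is required, and $H$ may be singular.

The proof compares two runs whose noise is independent along the negative eigenvectors and shared otherwise. Let $\delta_t$ be their difference. If both runs use the same level, (1) shows that truncation cannot decrease the indefinite form $-\delta_t^\top H\delta_t$, up to discretization and Taylor errors. The independent noise increases this form steadily. Two trapped runs are therefore exponentially unlikely to use the same levels and end close together. On the other hand, there are few level sequences and few distinguishable end points, so such a collision is not too rare unless trapping itself is rare.

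With $J=0$, the proof uses only (1), the energy condition in line 2, and $\langle g_t-\tilde g_t,\tilde g_t\rangle=0$. It thus applies to any measurable nearest-point projection onto a fixed closed cone that meets the energy condition. Examples are scaled sign compression and rank-$r$ truncation.

Every rule satisfies $J\le\tau$. This already gives a result for the original algorithm at constant cut rates.

**Corollary 1.** *Under Assumptions 1–3, suppose that*

$$N/L\ge C\max\{\log(2p),\ (\psi p)^{2/3}\log^{1/3}(2p)\}.$$

*Take $M=pL$, $a=1/\max\{1,128K\}$, $\eta=a/(8L)$, $\tau=d$, and $\theta,m$ as in (2). Then the conclusion of Theorem 2 holds for every rule, including GT.*

At a constant cut rate, this permits $K$ as large as $\tilde\Theta(p^{1/3})$, well beyond the range of Theorem 1.

### 4.3 Optimization

**Corollary 2.** *Under Assumptions 1–3, let $0<\gamma\le L^2/\rho$, $\lambda=\sqrt{\rho\gamma}$, $\bar K=\psi pL/\lambda$ and $\Delta=f(w_0)-\inf f$. Let $T_\gamma$ be the first time that NT-SGD visits a $\gamma$-second-order stationary point. The parameters can be chosen so that the following hold.*

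1. *If $\bar K\le c/\log(2pL/\lambda)$, every rule has $\mathbb ET_\gamma=\tilde O(L\Delta/\gamma^2)$, with $m=\tilde O(G^2/\gamma^2+L^2/\lambda^2)$.*
2. *For every $\varepsilon^2<1$, top-$k$ and doubling have $\mathbb ET_\gamma=\tilde O\big(p^4(1+\bar K)^7L\Delta/\gamma^2\big)$, with $m$ polynomial in $p$, $\bar K$, $G/\gamma$ and $L/\lambda$.*

The first bound matches the iteration count of untruncated perturbed gradient descent. We do not claim that the exponents in the second are optimal.

## 5 Lower Bounds

GT recomputes its level at every iteration, so it need not satisfy (1). This is enough to create a trap.

**Theorem 3.** *Let $0<\varepsilon^2\le1/2$ and $0<\lambda\le L$. There are orthonormal $u,v\in\mathbb R^4$ with the following property. Run NT-SGD with GT and exact gradients from $w_0=0$ on*

$$f(w)=\tfrac L2\langle u,w\rangle^2-\tfrac\lambda2\langle v,w\rangle^2,$$

*with any $\eta\le1/L$ and any $\sigma>0$. For every $T\ge1$, with probability at least $1-CTe^{-c\varepsilon^2L/\lambda}$, all $t\le T$ satisfy*

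$$|\langle u,w_t\rangle|,\ |\langle v,w_t\rangle|\le\varepsilon\sqrt{\theta L}/\lambda,\qquad\text{and hence}\qquad f(w_t)\ge-\theta\varepsilon^2L/\lambda.$$

To meet Assumptions 1–3, replace each $x^2/2$ by $\phi(x)$. Here $\phi$ is a fixed smooth bounded function with bounded derivatives and $|\phi''|\le1$, equal to $x^2/2$ on $[-1,1]$. If $\theta\le\lambda^2/L$, the trajectory is unchanged on the event of the theorem.

With $M=4L$, this example has $K=K_\lambda\asymp\varepsilon^2L/\lambda$. So GT always escapes quickly when $K_\lambda\le c/\iota$, and it can take $e^{\Omega(K_\lambda)}$ iterations when $K_\lambda$ is large.

The dependence on $J$ in Theorem 2 is also necessary. Fix $\varepsilon$ and $L$, and let $\lambda\to0$. Without $J$, Theorem 2 would give an expected decrease of at least $120\,\theta L/\lambda$, with $\tau$ and $1/\theta$ polynomial in $1/\lambda$. The actual expected decrease is at most $\theta L/\lambda$ plus an exponentially small term.

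A fixed level removes the trap, but a slowdown remains.

**Theorem 4.** *Let $p=8k$ and $0<\lambda\le L$. Let $v$ be the normalized indicator of the last $p/2$ coordinates. Run NT-SGD with top-$k$ and exact gradients from $w_0=0$ on*

$$f(w)=\tfrac L2\textstyle\sum_{i\le p/2}w_i^2-\tfrac\lambda2\langle v,w\rangle^2,$$

*with any $\eta\le1/L$ and any $\sigma>0$. With probability at least $1-36\eta T\lambda^2/(pL)-3Te^{-p/72}$, all $t\le T$ satisfy $\langle v,\tilde g_t\rangle=0$ and $f(w_t)\ge-\theta pL/(72\lambda)$.*

Here $d=1$ and $K\asymp pL/\lambda$. When $\log T\ll p$, the update ignores the escape direction until $\eta T$ is of order $K/\lambda$. This matches the horizon $h$ of Theorem 2 up to the logarithm.

## 6 Conclusions

We showed that NT-SGD escapes strict saddle points in polynomial time at every cut rate if its level changes rarely, and that the original rule can be trapped for exponentially long. At small cut rates, every rule escapes at the untruncated speed. It remains open whether Theorem 2 needs the factor $d$ and the reduced step size, and how far the exponents in Corollary 2 can be lowered.

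## A Proofs for Section 4

Sums over $t$ run from $0$ to $\tau-1$.

**Lemma 1 (Descent).** *Let $\mathbb E_t$ denote expectation given the history before iteration $t$. Under (2),*

$$\mathbb E_tf(w_{t+1})\le f(w_t)-\tfrac\eta2\,\mathbb E_t\|\tilde g_t\|^2+\eta\theta M.$$

*Proof.* Let $\zeta_t=g_t-\nabla f(w_t)$, so that $\mathbb E_t\|\zeta_t\|^2\le G^2/m\le\theta M/2$. Since $\langle g_t,\tilde g_t\rangle=\|\tilde g_t\|^2$, we have $\langle\nabla f(w_t),\tilde g_t\rangle\ge\frac34\|\tilde g_t\|^2-\|\zeta_t\|^2$. Smoothness gives

$$f(w_t-\eta\tilde g_t)\le f(w_t)-\tfrac\eta2\|\tilde g_t\|^2+\eta\|\zeta_t\|^2.$$

By Itô's formula and the bound on $\operatorname{Tr}\nabla^2f$, adding $\eta b_t$ raises the expectation by at most $\eta^2\sigma^2M/2=\eta\theta M/2$. ∎

The next lemma shows that a difference process driven by a monotone drift is unlikely to return to the origin.

**Lemma 2.** *Let $a\in(0,1]$, and let $A$ be symmetric with $\eta\|A\|\le a/4$. Let $P$ project onto the span of $d_P$ orthonormal eigenvectors of $A$ with negative eigenvalues. Put $N_A=-\operatorname{Tr}(PA)$ and assume $d_P\le N_Ah$. Fix numbers $\beta_t\in(0,1]$ and put $h_\beta=\eta\sum_t\beta_t^2$. For a filtration $(\mathcal F_t)$, let*

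$$x_0=0,\qquad x_{t+1}=x_t-\eta V_t+\beta_t\xi_t,$$

*where $V_t$ is $\mathcal F_t$-measurable, and $\xi_t\sim\mathcal N(0,2\eta\theta P)$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. Let $D_t$ be random vectors, and let $\mathcal C$ be an event on which:*

- *(i) $a=1$, or $\langle D_t,V_t\rangle\ge0$ for all $t<\tau$;*
- *(ii) $\|Ax_t-D_t\|\le\frac a{48h}\|x_t\|$ for all $t<\tau$;*
- *(iii) $a\eta\sum_t\|D_t-V_t\|^2\le\theta N_Ah_\beta/4$;*
- *(iv) $\|\sum_{j<t}\beta_j\xi_j\|^2\le48\,\theta h_\beta d_P$ for all $t\le\tau$;*
- *(v) $-x_\tau^\top Ax_\tau\le4\theta$.*

*Then $\mathbb P(\mathcal C)\le\exp(1/3-aN_Ah_\beta/24)$.*

*Proof.* **Part 1: A supermartingale.** Put $Q(x)=-\frac12x^\top Ax$, $\alpha=a/(6\theta)$ and $y_t=x_t-\eta V_t$. Then

$$\begin{aligned}Q(y_t)-Q(x_t)&=\eta\langle Ax_t,V_t\rangle-\tfrac{\eta^2}2V_t^\top AV_t,\\ Q(x_{t+1})-Q(y_t)&=-\beta_t\langle Ay_t,\xi_t\rangle-\tfrac{\beta_t^2}2\xi_t^\top A\xi_t.\end{aligned}$$

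For a scalar $\xi\sim\mathcal N(0,\nu)$, a real $l$, and $0\le\kappa\nu\le1$,

$$\mathbb Ee^{l\xi-\kappa\xi^2/2}=(1+\kappa\nu)^{-1/2}\exp\Big(\frac{l^2\nu}{2(1+\kappa\nu)}\Big)\le\exp\Big(-\frac{\kappa\nu}4+\frac{l^2\nu}2\Big).$$

Apply this along each of the $d_P$ eigenvectors, with $\nu=2\eta\theta$. For an eigenvalue $-\lambda_i$ we take $\kappa=\alpha\beta_t^2\lambda_i$, so $\kappa\nu\le a\eta\|A\|/3\le1$. We obtain

$$\mathbb E\big[e^{-\alpha(Q(x_{t+1})-Q(y_t))}\mid\mathcal F_t\big]\le\exp\Big(\alpha\eta\big(-\tfrac12\theta\beta_t^2N_A+\tfrac a6\|Ay_t\|^2\big)\Big).$$

Define

$$\Gamma_t=\tfrac12\theta\beta_t^2N_A+\langle Ax_t,V_t\rangle-\tfrac\eta2V_t^\top AV_t-\tfrac a6\|Ay_t\|^2.$$

Then $Z_t=\exp\big(-\alpha Q(x_t)+\alpha\eta\sum_{j<t}\Gamma_j\big)$ is a nonnegative supermartingale with $Z_0=1$.

**Part 2: Lower bounding $Z_\tau$ on $\mathcal C$.** Let $e_t=Ax_t-D_t$. By (i),

$$\langle D_t,V_t\rangle\ge a\langle D_t,V_t\rangle=\tfrac a2\big(\|D_t\|^2+\|V_t\|^2-\|D_t-V_t\|^2\big).$$

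Young's inequality and $\eta\|A\|\le a/4$ give

$$\langle e_t,V_t\rangle\ge-\tfrac a8\|V_t\|^2-\tfrac2a\|e_t\|^2,\qquad\tfrac\eta2V_t^\top AV_t\le\tfrac a8\|V_t\|^2.$$

Since $Ay_t=D_t+e_t-\eta AV_t$, we also have

$$\tfrac a6\|Ay_t\|^2\le\tfrac a2\big(\|D_t\|^2+\|e_t\|^2+\tfrac1{16}\|V_t\|^2\big).$$

Combining these bounds,

$$\Gamma_t\ge\tfrac12\theta\beta_t^2N_A+\tfrac a5\|V_t\|^2-\tfrac a2\|D_t-V_t\|^2-\tfrac3a\|e_t\|^2.\tag{3}$$

By (iv) and Cauchy–Schwarz, $\max_t\|x_t\|^2\le2h\eta\sum_t\|V_t\|^2+96\,\theta h_\beta d_P$. With (ii) and $d_P\le N_Ah$, this gives

$$\frac{3\eta}a\sum_t\|e_t\|^2\le\frac a{768h}\max_t\|x_t\|^2\le\frac{a\eta}{384}\sum_t\|V_t\|^2+\frac{\theta N_Ah_\beta}8.$$

Summing (3) and using (iii) yields $\eta\sum_t\Gamma_t\ge\theta N_Ah_\beta/4$. By (v), $\alpha Q(x_\tau)\le1/3$. Thus $Z_\tau\ge\exp(aN_Ah_\beta/24-1/3)$ on $\mathcal C$, and Markov's inequality completes the proof. ∎

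### Proof of Theorems 1 and 2

The first two parts are common to both theorems. They use a shift $s$ and a spectral projector $P$ of $H$, of rank $d_P$.

- For Theorem 1, $s=\lambda/800$ and $P$ corresponds to the eigenvalues at most $-\lambda$.
- For Theorem 2, $s=0$ and $P$ corresponds to all negative eigenvalues.

Put $\chi=1+\eta s$, $\beta_t=\chi^{-t-1}$ and $A=(H+sI)/\chi$. Then $\|A\|\le2L$, so $\eta\|A\|\le a/4$.

**Part 1: Reduction to a trapping event.** Let $E$ be the intersection of four events:

- (E1) $\sum_t\|\tilde g_t\|^2\le8\tau\theta M$.
- (E2) $\|\eta\sum_{j<t}b_j\|^2\le12\,\theta hp$ for all $t\le\tau$.
- (E3) $\|\eta\sum_{j<t}\beta_jPb_j\|^2\le12\,\theta h_\beta d_P$ for all $t\le\tau$.
- (E4) $\|H_t-H\|\le a/(96h)$ for all $t<\tau$, where $H_t$ is the Hessian at $w_0$ of the $t$-th mini-batch loss.

By Doob's inequality, (E2) and (E3) each fail with probability at most $1/12$.

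For (E4) we use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). It implies that the average of $m$ independent centered symmetric $p\times p$ matrices of norm at most $2L$ has norm above $x$ with probability at most $2p\,e^{-mx^2/(32L^2)}$. By (2), (E4) fails with probability at most $2p\tau e^{-2\iota}\le1/12$.

It now suffices to prove

$$\mathbb P(E)\le1/4.\tag{4}$$

Indeed, (4) implies that (E1) has probability at most $1/2$. Hence $\mathbb E\sum_t\|\tilde g_t\|^2\ge4\tau\theta M$, and summing Lemma 1 gives $\mathbb Ef(w_\tau)-f(w_0)\le-2\theta Mh+\theta Mh$.

On $E$, every $t\le\tau$ satisfies

$$\|w_t-w_0\|\le h\sqrt{8\theta M}+\sqrt{12\theta hp}\le R:=\sqrt{20\,\theta h(Mh+p)}.$$

From (2), $M\le pL$ and $Lh\le\tau/8$, we get

$$\rho R\le\frac a{96h},\qquad LR^2\le4\theta p\tau^2.\tag{5}$$

**Part 2: Two coupled runs.** Let $\mathcal W$ consist of all mini-batches and all vectors $(I-P)b_t$. Take a second run from $w_0$, marked by primes, with the same $\mathcal W$ and with independent copies $Pb'_t$ of $Pb_t$. Given $\mathcal W$, the two runs are independent and identically distributed.

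Let $\mathcal F_t$ be generated by $\mathcal W$ and by $Pb_j,Pb'_j$ for $j<t$. Put $\delta_t=w_t-w'_t$ and

$$x_t=\chi^{-t}\delta_t,\qquad\xi_t=\eta P(b_t-b'_t),$$

$$V_t=\beta_t(s\delta_t+\tilde g_t-\tilde g'_t),\qquad D_t=\beta_t(s\delta_t+g_t-g'_t).$$

These satisfy the recursion of Lemma 2.

We now work on $E\cap E'$. Condition (iv) follows from (E3). Both iterates lie within distance $R$ of $w_0$, so Assumption 3, (E4) and (5) give

$$\|Ax_t-D_t\|=\beta_t\|H\delta_t-(g_t-g'_t)\|\le\beta_t\Big(\rho R+\frac a{96h}\Big)\|\delta_t\|\le\frac a{48h}\|x_t\|.$$

This is condition (ii). Finally, $\|g_t-\tilde g_t\|^2\le\psi\|\tilde g_t\|^2$, so (E1) gives

$$\eta\sum_t\|D_t-V_t\|^2\le32\,\psi\theta Mh.\tag{6}$$

**Part 3: Proof of (4) for Theorem 1.** We apply Lemma 2 with $\mathcal C=E\cap E'$. Condition (i) holds because $a=1$. We have $N_A\ge N_\lambda/2\ge d_P\lambda/2$, so $d_P\le N_Ah$. Also $\chi^{2\tau}\ge e^{sh}\ge e^{2\iota}$. Therefore

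$$h_\beta=\frac{1-\chi^{-2\tau}}{s(2+\eta s)}\ge\frac{200}\lambda,\qquad N_Ah_\beta\ge\frac{100N_\lambda}\lambda\ge100.$$

Since $2\lambda hK_\lambda\le1$, the right side of (6) is at most $16\,\theta N_\lambda/\lambda$. This proves (iii). Condition (v) follows from $A\succeq-LI$ and (5):

$$-x_\tau^\top Ax_\tau\le4LR^2\chi^{-2\tau}\le16\,\theta p\tau^2e^{-2\iota}\le4\theta.$$

Jensen's inequality and Lemma 2 now give

$$\mathbb P(E)^2\le\mathbb E\big[\mathbb P(E\mid\mathcal W)^2\big]=\mathbb P(E\cap E')\le e^{1/3-100/24}<1/16.$$

**Part 4: Proof of (4) for Theorem 2.** Now $A=H$, $N_A=N$, $d_P=d\le Nh$ and $h_\beta=h$.

Cover the ball of radius $R$ in the range of $P$ by balls of radius $r=\sqrt{\theta/L}$. By the volume bound and (5), at most $(1+2R/r)^d\le e^{d\iota}$ balls are needed. Give a run in $E$ a *label* with two entries: its level sequence $(k_0,\dots,k_{\tau-1})$, and the first ball that contains $P(w_\tau-w_0)$.

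A level sequence is determined by $k_0$ and $J$ pairs of a time and a value. There are thus at most $p(p\tau)^J$ sequences, and at most $e^{(d+J+1)\iota}$ labels.

Let $\mathcal C$ be the event that $E$ and $E'$ both hold and the labels agree. Conditional independence, Cauchy–Schwarz and Jensen's inequality give

$$\mathbb P(\mathcal C)=\mathbb E\sum_{l}\mathbb P(E,\ \text{label}=l\mid\mathcal W)^2\ge e^{-(d+J+1)\iota}\,\mathbb P(E)^2.$$

We check the remaining conditions of Lemma 2 on $\mathcal C$. The levels agree, so (1) gives (i). Condition (iii) follows from (6), because $32a\psi M=32aKN\le N/4$. Condition (v) holds because

$$-\delta_\tau^\top H\delta_\tau\le L\|P\delta_\tau\|^2\le4Lr^2=4\theta.$$

Since $aNh/24\ge5(d+J)\iota$ and $d\ge1$, Lemma 2 yields

$$\mathbb P(E)^2\le\exp\big((d+J+1)\iota+\tfrac13-5(d+J)\iota\big)\le e^{1/3-3\iota}<1/16.\qquad∎$$

### Proof of Corollary 1

With $\tau=d$ we may take $J=d$, and then $\iota\le\log(6p^2)$. The condition on $h$ in Theorem 2 becomes $a^2N/L\ge1920\,\iota$. Either $a=1$ or $a=N/(128\psi pL)$. In both cases the condition follows from the hypothesis, for a large enough $C$. ∎

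### Proof of Corollary 2

Take $M=pL$ and $\eta=a/(8L)$, with the following choices.

- In case 1, let $a=1$ and let $\tau$ be least with $\lambda h\ge1600\,\iota$. Then $\lambda h=O(\log(2pL/\lambda))$, so $2\lambda h\bar K\le1$ for a small enough $c$.
- In case 2, let $a=1/(128(1+\bar K))$ and $J=2\lceil\log_2p\rceil+1$. Let $\tau$ be least with $a\lambda h\ge120(p+J)\iota$. Then $\lambda h=\tilde O(p/a)$.

Take the largest $\theta$ and the least $m$ allowed by (2). Since $Lh\ge1$,

$$\frac{a^2\gamma^2}{2C_0(\lambda h)^4}\le\theta M\le\frac{a^2\gamma^2}{C_0(\lambda h)^4}\le\frac{(1-\varepsilon^2)\gamma^2}4.$$

The last step uses $1-\varepsilon^2\ge1/2$ in case 1 and $a\le1-\varepsilon^2$ in case 2.

Split the run into blocks, and stop when a block would start at a $\gamma$-second-order stationary point. A block starting at $w$ is of one of two kinds.

- If $\|\nabla f(w)\|>\gamma$, the block has length $1$. Here $\mathbb E_t\|\tilde g_t\|^2\ge(1-\varepsilon^2)\gamma^2$, so Lemma 1 gives an expected decrease of at least $\eta\theta M$.
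- Otherwise $\lambda_{\min}(\nabla^2f(w))<-\lambda$, and the block has length $\tau$. At $w$ we have $N\ge N_\lambda\ge\lambda$, $d\le p$ and $K\le K_\lambda\le\bar K$. Conditionally on the past, Theorem 1 or Theorem 2 gives an expected decrease of at least $\tau\eta\theta M$.

Every block thus decreases $f$, in conditional expectation, by at least $\eta\theta M$ times its length. Sum over the first $j$ blocks, use that $f$ is bounded below, and let $j\to\infty$. This gives

$$\mathbb ET_\gamma\le\frac\Delta{\eta\theta M}=O\Big(\frac{L\Delta(\lambda h)^4}{a^3\gamma^2}\Big).$$

Substituting $a$ and $\lambda h$ here and in (2) proves both claims. ∎

## B Proofs for Section 5

In both proofs, put $q=\eta L\le1$ and $\nu=\lambda/L\le1$. We measure positions in units of $\sqrt{\theta/L}$ and gradients in units of $\sqrt{\theta L}$. In these units the step size is $q$ and each noise increment is $\mathcal N(0,qI)$.

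### Proof of Theorem 3

Let

$$u=\Big(\sqrt{1-\varepsilon^2},\ \frac{6\varepsilon}7,\ \frac{3\varepsilon}7,\ \frac{2\varepsilon}7\Big),\qquad\hat v=\Big(\frac\varepsilon{7u_1},\ 1,\ 1,\ -5\Big),\qquad v=\frac{\hat v}{\|\hat v\|}.$$

Then $u$ and $v$ are orthonormal. Let $X_t,Y_t$ be the scaled coordinates of $w_t$ along $u,v$, and put $U_t=\nu Y_t$. The scaled gradient is $g_t=X_tu-U_tv$, and

$$X_{t+1}=X_t-q\langle u,\tilde g_t\rangle+\sqrt q\,\xi_t,\qquad Y_{t+1}=Y_t-q\langle v,\tilde g_t\rangle+\sqrt q\,\zeta_t,$$

where the $\xi_t,\zeta_t$ are independent standard normal variables.

**Part 1: Truncation creates a restoring force.** Put $\varsigma=\varepsilon/(7\|\hat v\|)\in[\varepsilon/37,\varepsilon/36]$. For $j=1,2,3$, the sums $\sum_{i\le j}u_iv_i$ equal $\varsigma$, $7\varsigma$ and $10\varsigma$. Also $u_1^2\ge1/2$ and $u_1^2+u_2^2\ge85/98$.

If GT keeps $k_\varepsilon$ components, set $(j_0,\omega)=(1,4\varsigma)$. If it keeps one more, set $(j_0,\omega)=(2,9\varsigma)$. Let $\bar v=v-\omega u$. In both cases $\omega\le\varepsilon/4$, $\|\bar v\|\le2$, and

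$$\sum_{i\le j_0}u_i\bar v_i\le-0.8\,\varsigma\le-\frac\varepsilon{50},\qquad\sum_{i\le j_0+1}u_i\bar v_i\ge\varsigma\ge\frac\varepsilon{50}.\tag{7}$$

We claim that for every $X\in\mathbb R$ and $U>0$, the truncation $\tilde g$ of $g=Xu-Uv$ satisfies

$$\langle\bar v,\tilde g\rangle\ge\frac{\varepsilon|X|}{50}-50U.\tag{8}$$

Suppose first that $U\le\varepsilon|X|/20$. Consecutive entries of $u$ differ by at least $\varepsilon/7$, so $|g_1|>|g_2|>|g_3|>|g_4|$. Moreover,

$$g_1^2-(1-\varepsilon^2)\|g\|^2=-2\varsigma XU-U^2(u_1^2-v_1^2),\qquad0\le u_1^2-v_1^2\le1.$$

This expression is positive if $X<0$ and negative if $X>0$. In addition,

$$(g_3^2+g_4^2)^{1/2}\le\tfrac{\sqrt{13}}7\varepsilon|X|+U\le\varepsilon\|g\|.$$

Hence $k_\varepsilon(g)=1$ if $X<0$, and $k_\varepsilon(g)=2$ if $X>0$. GT therefore keeps the first $j_0$ or the first $j_0+1$ components, respectively. By (7), $\langle\bar v,\tilde g\rangle\ge\varepsilon|X|/50-2U$, which implies (8).

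Suppose next that $U>\varepsilon|X|/20$. Since $\|g-\tilde g\|\le\varepsilon(|X|+U)$,

$$\langle\bar v,\tilde g\rangle\ge-U-\omega|X|-2\varepsilon(|X|+U)\ge-\tfrac94\varepsilon|X|-3U.$$

Together with $\varepsilon|X|<20U$, this again implies (8).

**Part 2: A supermartingale.** Put

$$R_0=\frac\varepsilon{23000\,\nu},\qquad S_t=Y_t-\omega X_t+\frac\varepsilon{75}\cos X_t.$$

Suppose that $0<Y_t\le R_0$, so that $0<U_t\le\varepsilon/23000$. We have $\mathbb E_t\cos X_{t+1}=e^{-q/2}\cos(X_t-q\langle u,\tilde g_t\rangle)$. Using $\cos x\ge1-|x|$ and $q/3\le1-e^{-q/2}\le q/2$, we get

$$\mathbb E_t\cos X_{t+1}-\cos X_t\le q\big(\tfrac32|X_t|+U_t-\tfrac13\big).$$

When this is combined with (8), the terms in $|X_t|$ cancel:

$$\mathbb E_tS_{t+1}-S_t\le q\big(51U_t-\varepsilon/225\big)\le-q\varepsilon/450.$$

An $l$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{\alpha(F-\mathbb EF)}\le e^{\alpha^2l^2/2}$ (Boucheron et al., 2013, Theorem 5.5). Given the past, $S_{t+1}$ is $2\sqrt q$-Lipschitz in $(\xi_t,\zeta_t)$. Therefore

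$$\mathbb E_t\exp\big(\tfrac\varepsilon{900}(S_{t+1}-S_t)\big)\le1\qquad\text{whenever }0<Y_t\le R_0.\tag{9}$$

**Part 3: Bounding the exit probability.** We may assume $R_0\ge100$, since otherwise the theorem is vacuous for a large enough $C$. Let $t^*$ be the first time that $|Y_t|>R_0$.

Define $O_0=0$ and $O_{t+1}=(1-q)O_t+\sqrt q\,\xi_t$. Each $O_t$ is a centered Gaussian variable with variance at most $1$. Let $\mathcal G$ be the event that $|O_{t+1}|\le R_0/100$ and $|\zeta_t|\le R_0/100$ for all $t<T$. Then $\mathbb P(\mathcal G^c)\le4Te^{-R_0^2/20000}$.

We have

$$X_t-O_t=\sum_{j<t}q(1-q)^{t-1-j}\langle u,g_j-\tilde g_j\rangle.$$

So $|X_t|\le|O_t|+\varepsilon(\max_{j<t}|X_j|+1)$ for $t\le t^*$. Since $1-\varepsilon\ge1/4$, on $\mathcal G$ we obtain

$$|X_t|\le4(R_0/100+1)\le0.08R_0\qquad\text{for }t\le\min\{t^*,T\}.\tag{10}$$

Suppose that $\mathcal G$ holds, $t^*\le T$ and $Y_{t^*}>R_0$. Let $j\le t^*$ be the last index with $Y_{j-1}\le0$. Then

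$$Y_j\le|X_{j-1}|+|U_{j-1}|+R_0/100\le R_0/10,$$

and $Y_t\in(0,R_0]$ for $j\le t<t^*$. By (10), $S_{t^*}-S_j\ge R_0/2$.

For each fixed $j$, (9) shows that $\exp(\frac\varepsilon{900}(S_t-S_j))$, for $t\ge j$ and stopped when $Y_t$ leaves $(0,R_0]$, is a supermartingale. It reaches $e^{\varepsilon R_0/1800}$ with probability at most $e^{-\varepsilon R_0/1800}$. The dynamics are symmetric under $w\mapsto-w$. A union bound over $j$ and both signs gives

$$\mathbb P\big(\mathcal G^c\cup\{t^*\le T\}\big)\le4Te^{-R_0^2/20000}+2Te^{-\varepsilon R_0/1800}\le6Te^{-c\varepsilon^2/\nu}.$$

Outside this event, $|X_t|\le R_0$ and $|Y_t|\le R_0$ for all $t\le T$. Returning to the original units proves the theorem. ∎

### Proof of Theorem 4

Let $X_{i,t}$, for $i\le p/2$, be the scaled coordinates in the first block, and let $Y_t$ be the scaled coordinate along $v$. The scaled gradient has entries $X_{i,t}$ in the first block and entries of magnitude $\nu|Y_t|\sqrt{2/p}$ in the second. Put $s_t=\min\{qt,1\}^{1/2}$.

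**Part 1: Many first-block entries are large.** Given the past, the $X_{i,t+1}$ are independent Gaussian variables with variance $q$. Their means have magnitude at least $(1-q)|X_{i,t}|$.

The law of $|\mathcal N(x,q)|$ is stochastically increasing in $|x|$. Coupling by quantiles at each step therefore gives $|X_{i,t}|\ge|O_{i,t}|$, where the $O_i$ are independent copies of the process $O$ in the previous proof.

For $t\ge1$, the variance of $O_{i,t}$ is $(1-(1-q)^{2t})/(2-q)\ge s_t^2/4$. Hence $\mathbb P(|O_{i,t}|\ge s_t/4)\ge1/2$. By Hoeffding's inequality, at least $k=p/8$ indices satisfy $|X_{i,t}|\ge s_t/4$, except with probability $e^{-p/16}$.

**Part 2: The second block is never selected.** Let $W_t\sim\mathcal N(0,qt)$ be the accumulated scaled noise along $v$. Consider the bounds

$$|W_t|<\frac{\sqrt p}{6\nu}\,s_t,\qquad1\le t\le T.\tag{11}$$

For each $t$ with $qt\le1$, the bound fails with probability at most $2e^{-p/72}$. By Kolmogorov's inequality, the probability that it fails for some $t\le T$ with $qt>1$ is at most $36qT\nu^2/p=36\eta T\lambda^2/(pL)$.

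Suppose that (11) and the conclusion of Part 1 hold for all $1\le t\le T$. Since $g_0=0$, we have $Y_1=W_1$. If $Y_t=W_t$, the second-block entries have magnitude below $\sqrt2\,s_t/6<s_t/4$. None of them is kept, so $\langle v,\tilde g_t\rangle=0$ and $Y_{t+1}=W_{t+1}$.

By induction this holds for all $t\le T$. In the original units, $f(w_t)\ge-\theta\nu W_t^2/2\ge-\theta pL/(72\lambda)$. A union bound gives the stated probability. ∎
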